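# The Price of Outlier Tasks in Temporally Smooth Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust temporal smoothness model describes $m$ time-ordered regression tasks in $d$ features. The coefficients have $r$ jumps in total, and $c$ outlier tasks have arbitrary coefficients. We ask how much the outliers must harm the other, clean tasks. For full-rank designs and independent Gaussian noise of known variance, we give a polynomial-time estimator whose total squared error on the clean tasks is
$$d+r+c+d^{1/4}\sqrt{rc}$$
in units of the single-task noise level, up to logarithms and a factor $e^{O(\sqrt{\log m})}$. The best earlier guarantee we know is $d+r+cd$. We need no condition on the size or spacing of jumps or outliers. For orthonormal designs and $r,c\ge1$, the first three terms are necessary for every estimator. If, in addition, the data size is polynomial in $d$ and the bipartite planted clique conjecture holds, no polynomial-time estimator improves the rate by a power of $d$.

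## Introduction

When each task is a prediction problem at one time point, multi-task learning can pool data across nearby times. A few atypical time points can spoil this pooling. Zhou et al. (2023) therefore write the coefficient matrix as $W^\star=P^\star+R^\star$, where the rows of $P^\star$ have $r$ jumps in total and $R^\star$ has $c$ nonzero columns. Their estimator FRoTS combines a fused Lasso with a group Lasso. With $n$ samples per task, their main result (Theorem 3) bounds the mean prediction error by
$$\Big(\frac{2\lambda_1\sqrt{m-1}}{k_1(r)}+\frac{2\lambda_2\sqrt c}{k_2(c)}\Big)^2,\qquad \lambda_2\ge\frac{2\sigma\sqrt{dm}}{mn},\tag{1}$$
where $k_1,k_2$ are restricted eigenvalues.

This bound shows no gain from pooling. The cone defining $k_1,k_2$ contains pairs with $\Gamma_P=-\Gamma_R$, so both vanish as soon as there is an outlier. Even without such pairs, a one-entry $\Gamma_R$ and $\Gamma_P\to0$ give $k_2^2\le1/(mn)$. Then (1) is at least $16c\sigma^2d/n$, whereas separate least squares has risk $\sigma^2d/n$.

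Known tools do better. Since $W^\star$ has at most $r+2cd$ jumps, row-wise Haar thresholding (Donoho and Johnstone 1994) or $\ell_0$ segmentation (Fan and Guan 2018) has total error $d+r+cd$, up to logarithms and the noise level. Li and Li (2026) obtain an analogous minimax rate for unordered tasks. The term $cd$ is the cost of learning the outliers themselves. These results do not say whether the clean tasks must pay it too.

That question has been studied for tasks near one common center (Duan and Wang 2023; Kim 2026). Tian, Li, and Avella Medina (2026) show that broad families of penalized estimators, including decomposition methods, lose a dimension factor on the clean tasks, and they remove it by filtering. Their analysis does not use the order of the tasks. In our setting the features may jump at different times and by any amount, so there may be no useful center. Outliers may also be the majority between two jumps. Work on robust change points (Fearnhead and Rigaill 2019; Li and Yu 2021) uses the order, but aims at locating the changes of a univariate signal.

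Our estimator builds on several existing ideas:

- spectral filtering and list decoding (Lai, Rao, and Vempala 2016; Charikar, Steinhardt, and Valiant 2017; Diakonikolas et al. 2021);
- screening coordinates by their variance (Johnstone and Lu 2009);
- Gaussian cloning (Brennan, Bresler, and Huleihel 2018).

Computational barriers are known for robust sparse mean estimation (Brennan and Bresler 2020), and our reduction uses the Gaussianization of Ma and Wu (2015).

Our contributions are as follows.

- For full-rank designs and Gaussian noise of known variance, we reduce the outlier term on the clean tasks from $cd$ to $c+d^{1/4}\sqrt{rc}$, up to subpolynomial factors and in polynomial time. The estimator does not know $r$ or $c$, and it keeps the rate $d+r+cd$ on all tasks.
- For orthonormal designs, we prove lower bounds of order $d+r+cd$ on all tasks and $d+r+c$ on the clean tasks.
- For the same designs and polynomial data size, we show that beating $d^{1/4}\sqrt{rc}$ by a power of $d$, where this term dominates, would solve bipartite planted clique.

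**Notations:** Write $\mathbb N_m=\{1,\dots,m\}$. A matrix $W$ has columns $w_i$ and entries $w_{ji}$. Its restriction to the columns $I$ is $W_I$, and their average is $\bar w_I$. The norm $\|\cdot\|$ is Euclidean or spectral. A *jump* of $P$ is a pair $(j,i)$ with $p_{ji}\ne p_{j,i+1}$. The map $\mathrm{soft}_\tau(x)=\mathrm{sign}(x)(|x|-\tau)_+$ acts entrywise. The letter $C$ denotes absolute constants that may change. For a failure probability $\eta\in(0,1)$, set $L=C_0\log(2dm/\eta)$, with $C_0$ a large absolute constant. Running times assume exact arithmetic, Gaussian sampling and eigendecomposition.

## The Proposed Framework

Task $i\in\mathbb N_m$ has a design $X_i\in\mathbb R^{d\times n}$ and responses $y_i\sim N(X_i^Tw_i^\star,\sigma^2I)$, where $X_iX_i^T\succeq\phi_-I$. We call our estimator *Probe based Robust Temporal Smoothness* (PRoTS).

### Reduction to Independent Copies

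The least squares estimate for task $i$ has covariance $\sigma^2(X_iX_i^T)^{-1}$. Add Gaussian noise to raise this to $\sigma^2I/\phi_-$, and rescale. This gives
$$Y=W+Z,\qquad W=\sqrt{\phi_-}\,W^\star/\sigma,$$
where $Z$ has independent $N(0,1)$ entries. We may assume that $m$ is a power of two. Otherwise we treat the first and the last $2^{\lfloor\log_2m\rfloor}$ tasks separately and add the two bounds.

Let $\Xi_1,\dots,\Xi_K$ be independent standard Gaussian matrices with average $\bar\Xi$. The matrices $Y+\sqrt K(\Xi_k-\bar\Xi)$ are independent, with mean $W$ and entrywise variance $K$. So we may work with $K$ independent copies of $Y$ at the cost of a factor $K$ in squared error.

We first make three copies. Two are reserved for the last step, and the third is split into $CL^2$ further copies. Each round of the algorithm uses fresh copies, and parallel branches share them.

### Probes

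A *probe* consists of weights $A\in\mathbb R^{d\times m}$ and an offset $o\in\mathbb R^d$. To *read* it is to compute the vector $(\sum_ia_{ji}y_{ji}+o_j)_j$ on a fresh copy. Its *mean* is the same expression with $W$ in place of $Y$.

A probe has *precision* $p$ if every row of $A$ has squared norm at most $1/p$. A single column is a probe of precision 1. The average of $B$ probes of precision $p$ that use disjoint columns has precision $Bp$. We use two operations.

- **Test.** Given two independent Gaussian readings $x,x'$ of a vector $\theta$, we say that $\theta$ *passes at level* $\omega$ if $\langle x,x'\rangle\le2\omega$.
- **Align.** To align a probe with an anchor probe, both of precision $p$, take readings $x$ and $x_0$. Then subtract $\mathrm{soft}_\tau(x-x_0)$ from the offset of the first probe, where $\tau=\sqrt{8L/p}$.

## Estimation Algorithm

The algorithm builds a list of candidate vectors and then selects among them.

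### Spectral Filter

The input is a radius $\rho'$ and a set $N$ of at most $\ell$ aligned columns, containing an anchor $i$. The columns are restricted to $q$ rows and have means $\theta_{i'}$. Put
$$\gamma=12L(\sqrt{q\ell}+\ell),\quad\gamma_k=112^k\gamma,\quad\omega_*=80\rho'+(300L)^2\gamma/\ell,\quad\omega_k=\omega_*d^{2^{-k}}.$$
For $k=1,\dots,\lceil\log_2\log_22d\rceil$:

1. Read the columns in $N$. Multiply on the right by an orthonormal basis of the zero-sum vectors in $\mathbb R^N$, and call the result $\tilde\Theta$.
2. Let $U$ and the diagonal matrix $\Gamma$ hold the eigenpairs of $\hat G=\tilde\Theta^T\tilde\Theta-qI$ with eigenvalue above $\gamma_k$. Set $T_k=\Gamma^{-1/2}U^T\tilde\Theta^T$, or $T_k=0$ if there are none.
3. Keep $i'$ in $N$ if $T_k(\theta_{i'}-\theta_i)$ passes at level $\omega_k/5$.

Return the probe that averages the remaining columns.

### Local Probes

Fix parameters $(\kappa,\beta,H)$, which will range over a grid. Define
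$$\bar u=\lceil\sqrt{\log_22m}\,\rceil,\qquad B=2^{\bar u},\qquad\kappa_0=8^{\bar u}\kappa+\sqrt d/H,\qquad\beta_0=8^{\bar u}\beta,$$
$$\rho=\kappa_0+\beta_0+d^{1/4}\sqrt{\kappa_0\beta_0}.$$
Let $h_0$ be the largest power of two not exceeding $\max(1,\sqrt d/\kappa_0)$.

We build a *level-0 probe* for every interval $[i,e]$. If $h_0=1$, it is column $i$. Otherwise, align all columns of $[i,e]$ with column $i$, write $\theta_{i'}$ for their new means, and set $J_{h_0}=\mathbb N_d$. For $h=h_0,h_0/2,\dots,2$, put $\ell=\beta_0h$ and do the following.

1. Let $N$ consist of the $i'\in[i,e]\cap[i,i+\ell)$ for which $\theta_{i'}-\theta_i$, restricted to the rows $J_h$, passes at level $32L(\kappa_0h+\sqrt{|J_h|})$.
2. Let $D_h$ consist of the $j\in J_h$ for which the vector $(\theta_{ji'})_{i'\in N}$, after centering, passes at level $\zeta=32L\sqrt\ell$. Set $J_{h/2}=J_h\setminus D_h$.
3. Run the spectral filter on the columns $N$ and rows $D_h$, with $\rho'=2560L^2\rho$.

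On the rows $D_{h_0}$, the level-0 probe is the output of the filter. On the other rows its weights are zero. Its offset is a reading of the filter's output on $D_h$ for $h<h_0$, and a reading of column $i$ on $J_1$. Discard the probe unless it has precision $h_0/2$.

### Merging Probes

Let $C_1$ be the constant in Lemma 5 of the Appendix, and put
$$h_u=(2B)^uh_0,\qquad p_u=B^uh_0/2,\qquad\epsilon_u=36^uBL^{C_1}\rho.$$
The level-$(u+1)$ probe of $[i,e]$ is built as follows.

1. Take the level-$u$ probe of $[i,e]$ as the anchor, and align the level-$u$ probes of all subintervals with it.
2. Test the difference between each aligned mean and the anchor's mean at level $5\epsilon_u$.
3. Find $B$ passing probes with disjoint intervals by greedy interval scheduling, and average them.

If the anchor or these $B$ probes do not exist, no probe is produced. A level-$u$ probe has precision $p_u$. Stop at the largest level $u^*$ with $h_{u^*}\le H$, and output one reading of each probe of that level.

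### Selecting the Final Estimate

For each $b=1,2,4,\dots,m$, form the matrix with columns $\sqrt b\,\bar y_I$, where $I$ ranges over the dyadic intervals of length $b$. Run the procedure above on this matrix in both time directions, for all
$$\kappa\in\{0\}\cup\{2^k:1/m\le2^k\le2d\},\qquad\beta,H\in\{1,2,4,\dots,m\}.$$
Divide the outputs by $\sqrt b$ and collect them in a list $\mathcal V$.

Now use the first reserved copy, and add its average column to $\mathcal V$. Let $\psi_{I'}$ be the unit Haar vector of a dyadic interval $I'$ with $|I'|\ge2$. For each dyadic $I$ and each $v\in\mathcal V$, form the candidate
$$M^{I,v}=v\mathbf 1^T+\sum_{I'\subseteq I}\mathrm{soft}_{\sqrt{2L}}(Y\psi_{I'})\,\psi_{I'}^T.$$
Number the candidates $M^1,\dots,M^Q$, and set $\lambda=8(L+2\log(2mQ))$. With $Y_i$ denoting column $i$ of the second reserved copy, solve
$$\min_{a_1,\dots,a_m}\ \sum_i\|Y_i-M_i^{a_i}\|^2+\lambda\,\#\{i:a_i\ne a_{i+1}\}\tag{2}$$
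by dynamic programming. The selected columns, returned to the original scale, form $\hat W$. Every step takes polynomial time.

## Theoretical Analysis

### Basic Assumption

**Assumption 1.** *The $m\ge2$ response vectors $y_i\sim N(X_i^Tw_i^\star,\sigma^2I)$ are independent, and $\sigma$ is known. The designs satisfy $\phi_-I\preceq X_iX_i^T\preceq\phi_+I$ with $\phi_->0$. The fixed matrix $W^\star$ equals $P^\star+R^\star$, where $P^\star$ has at most $r\le d(m-1)$ jumps and $R^\star$ has at most $c\le m$ nonzero columns.*

Gaussian noise and positive definiteness are also assumed by Zhou et al. (2023), whose tuning depends on $\sigma$. We drop their restricted eigenvalue condition. The *clean tasks* are $S=\{i:r_i^\star=0\}$, the indices of the zero columns of $R^\star$. Write
$$\Psi=d+r+c+d^{1/4}\sqrt{rc}.$$

### Theoretical Analysis for PRoTS

**Theorem 1.** *Under Assumption 1, with probability at least $1-\eta$,*
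$$\|(\hat W-W^\star)_S\|_F^2\le L^Ce^{C\sqrt{\log m}}\ \frac{\sigma^2}{\phi_-}\,\Psi,\tag{3}$$
$$\|\hat W-W^\star\|_F^2\le CL^2\,\frac{\sigma^2}{\phi_-}\,(d+r+cd).\tag{4}$$
*Multiplied by $\phi_+/(mn)$, the right sides bound the prediction error $\frac1{mn}\sum_i\|X_i^T(\hat w_i-w_i^\star)\|^2$, summed over $S$ and over $\mathbb N_m$ respectively.*

Inequality (3) is the main result. Inequality (4) shows that protecting the clean tasks preserves the known rate on all tasks.

For example, take orthonormal designs, $r=c=d$ and $m=d^2$. In units of $\sigma^2/(mn)$, the bound (1) is at least of order $d^4$, and separate least squares gives $d^3$. Row-wise segmentation guarantees $d^{2+o(1)}$. On the clean tasks, (3) gives $d^{5/4+o(1)}$.

### Lower Bounds

**Theorem 2.** *Let $X_iX_i^T=I$ and $r,c\ge1$. For every estimator, each of the following holds with probability at least $0.07$ under some $(P^\star,R^\star)$ satisfying Assumption 1:*
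$$\|(\hat W-W^\star)_S\|_F^2\ge\frac{\sigma^2(d+r+c)}{60},\qquad\|\hat W-W^\star\|_F^2\ge\frac{\sigma^2(d+r+cd)}{40}.$$

For the remaining term we use the bipartite planted clique conjecture (Brennan and Bresler 2020).

**Assumption 2.** *Let $d,\ell\to\infty$ be polynomial in one another, and let $k=o(\sqrt d)$ and $s=o(\sqrt\ell)$. Consider a uniformly random $d\times\ell$ binary matrix, and such a matrix with a uniformly random $k\times s$ submatrix set to one. No randomized polynomial-time test distinguishes the two with both error probabilities tending to zero.*

**Theorem 3.** *Let $X_iX_i^T=I$, $d\to\infty$ and $m,n\le d^{O(1)}$. Suppose that $d^{1/4}\sqrt{rc}\ge d^\varepsilon(d+r+c)$ for a fixed $\varepsilon>0$. Under Assumption 2, no randomized polynomial-time estimator satisfies*
$$\|(\hat W-W^\star)_S\|_F^2\le\sigma^2d^{1/4}\sqrt{rc}\,/\log^5d$$
*with probability $1-o(1)$ uniformly over the pairs $(P^\star,R^\star)$ of Assumption 1.*

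Thus, for orthonormal designs, $r,c\ge1$ and polynomial data size, Assumption 2 implies that $\sigma^2\Psi$ is the optimal polynomial-time error on the clean tasks, up to a factor $d^{o(1)}$.

## Limitations and Possible Extension

We estimate $W^\star$ and give no analogue of the bound on $\hat R-R^\star$ in Zhou et al. (2023). The split is not identifiable under Assumption 1, since a change in one entry of the first column can be assigned to either part. Bound (3) applies to any valid split.

When $r=0$ and outliers are a small minority, filtering around a common center can have the smaller contamination term $c^2/m$. It also tolerates corrupted noise (Tian, Li, and Avella Medina 2026), which we do not cover. Our improvement concerns $r\ge1$.

In the instances behind Theorem 3, outliers can be a vanishing fraction of all tasks, but they are a local majority. We do not determine the rate when they are evenly spread. We also leave open whether $e^{C\sqrt{\log m}}$ can be replaced by logarithms. The constants and running time are not optimized, and we report no experiments.

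## Conclusion

With full-rank designs and Gaussian noise of known variance, the clean tasks need not pay $d$ for every outlier. Up to subpolynomial factors, a polynomial-time estimator pays a unit cost per outlier and an interaction cost $d^{1/4}\sqrt{rc}$ between outliers and jumps. In the regime of Theorem 3, the interaction cost is unavoidable in polynomial time unless bipartite planted clique is easy.

## Appendix

The proof of Theorem 1 uses at most $(2dm)^C$ concentration events, with $C$ independent of $C_0$. Given the earlier rounds, each fails with probability at most $Ce^{-L}$. For large $C_0$ they all hold with probability at least $1-\eta$, and we work on this event. In particular, each Gaussian noise coordinate of variance $v$ that we use has square at most $2Lv$.

### Three Elementary Lemmas

**Lemma 1 (Test).** *Suppose the two readings have covariance $\Sigma$ and $\omega\ge12L\|\Sigma\|_F$. Then $\theta$ passes if $\|\theta\|^2\le\omega$, and fails if $\|\theta\|^2>5\omega$.*

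*Proof.* Assume $\Sigma\ne0$, and let $\xi,\xi'$ be the noise vectors. The Gaussian tail bound gives
$$|\langle\theta,\xi+\xi'\rangle|\le2\sqrt{L\|\Sigma\|}\,\|\theta\|\le\tfrac12\|\theta\|^2+2L\|\Sigma\|_F.$$
If $s_k$ are the eigenvalues of $\Sigma$, then
$$\mathbb E\exp\Big(\pm\frac{\langle\xi,\xi'\rangle}{2\|\Sigma\|_F}\Big)=\prod_k\Big(1-\frac{s_k^2}{4\|\Sigma\|_F^2}\Big)^{-1/2}\le e.$$
So $|\langle\xi,\xi'\rangle|\le4L\|\Sigma\|_F$ except with probability $2e^{-L}$. Hence $|\langle x,x'\rangle-\|\theta\|^2|\le(\|\theta\|^2+\omega)/2$, which gives both claims. ∎

**Lemma 2 (Align).** *Let $\Delta$ and $\Delta'$ be the differences between the two means before and after alignment. Then $(\Delta'_j)^2\le\min(\Delta_j^2,32L/p)$ for every $j$.*

*Proof.* The noise $\xi_j$ in $x_j-x_{0j}$ has variance at most $4/p$, so $|\xi_j|\le\tau$. Therefore $|\Delta_j-\mathrm{soft}_\tau(\Delta_j+\xi_j)|\le\min(|\Delta_j|,2\tau)$. ∎

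The next lemma is the classical one-sided Hardy–Littlewood inequality.

**Lemma 3.** *Let $(g_t)$ be a finite nonnegative sequence and let $a>0$. At most $\sum_tg_t/a$ indices $t$ satisfy $g_t+\dots+g_{t+h-1}>ah$ for some $h$.*

*Proof.* Take the first such index with a witnessing interval, then the first such index beyond that interval, and so on. These disjoint intervals cover all such indices. Their total length is at most $\sum_tg_t/a$. ∎

### Analysis of the Spectral Filter

**Lemma 4.** *Suppose all input columns satisfy $\|\theta_{i'}-\theta_i\|^2\le32Ld$. Let $N^*$ be the set of those with $\|\theta_{i'}-\theta_i\|^2\le\rho'$. Then the final set $N$ contains $N^*$, and*
$$\|\bar\theta_N-\theta_i\|^2\le L^C\Big(\rho'+\frac{\sqrt{q\ell}+\ell}{|N^*|}\Big).$$

*Proof.* Write $\theta(x)=\sum_{i'}x_{i'}\theta_{i'}$. We show by induction that after round $k$:

- (a) $N^*\subseteq N$;
- (b) $\|T_k(\theta_{i'}-\theta_i)\|^2\le\omega_k$ for all $i'\in N$;
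- (c) $\|\theta(x)\|^2\le4\|T_k\theta(x)\|^2+72\gamma_k\|x\|^2$ for all zero-sum $x$ supported on $N$.

For $k=0$ these hold with $T_0=I$.

*Concentration.* In round $k\ge1$, write $\tilde\Theta=\Theta+Z$, where $Z$ is standard Gaussian with $q$ rows and fewer than $\ell$ columns. Let $\Pi$ project onto the column space of $\Theta$, and put $E=Z^TZ-qI$.

For a standard Gaussian $a\times b$ matrix $Z'$, the square roots of the eigenvalues of $Z'^TZ'$ lie within $\sqrt b+\sqrt{2L}$ of $\sqrt a$, except with probability $2e^{-L}$ (Davidson and Szarek 2001). This gives $\|E\|\le\gamma$ and $\|\Pi Z\|^2\le\gamma$. Since $\hat G=\Theta^T\Theta+\Theta^TZ+Z^T\Theta+E$,
$$\tfrac12\Theta^T\Theta-3\gamma I\preceq\hat G\preceq\tfrac32\Theta^T\Theta+3\gamma I.\tag{5}$$

*The map $T_k$.* Put $V=U\Gamma^{-1/2}$. Then $\|V\|^2\le1/\gamma$ and $V^T\hat GV=I$, so (5) gives $\|\Theta V\|\le3$. Since $T_k=V^T(\Theta+Z)^T$,
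$$\|T_kv\|\le4\|v\|\ \text{ whenever }v=\Pi v,\qquad T_kT_k^T=I+q\Gamma^{-1}\preceq(\gamma/\ell)I.\tag{6}$$
The last step uses $\gamma\ge\sqrt{q\ell}+\ell$.

The identity $\tilde\Theta^T\Theta=\hat G-\Theta^TZ-E$ gives $\|T_k\Theta z-V^T\hat Gz\|\le4\sqrt\gamma\|z\|$ for every $z$. Therefore
$$z^T\hat Gz\le\|V^T\hat Gz\|^2+\gamma_k\|z\|^2\le2\|T_k\Theta z\|^2+33\gamma_k\|z\|^2.$$
With (5), this proves (c) on the current set $N$, and hence on its subsets.

*The rank of $T_k$.* By (5) and the previous instance of (c),
$$\hat G\preceq6(T_{k-1}\Theta)^T(T_{k-1}\Theta)+111\gamma_{k-1}I.$$
Centering minimizes a sum of squares, so the previous instance of (b) gives $\|T_{k-1}\Theta\|_F^2\le\ell\omega_{k-1}$. Thus at most $6\ell\omega_{k-1}/\gamma$ eigenvalues of $\hat G$ exceed $\gamma_k=112\gamma_{k-1}$.

*The tests.* The anchor passes trivially. For the other columns the covariance is $\Sigma=2T_kT_k^T$. By (6) and the rank bound, $\|\Sigma\|_F\le5\sqrt{\omega_{k-1}\gamma/\ell}$. Since $\omega_k=\sqrt{\omega_*\omega_{k-1}}$, the level $\omega_k/5$ is at least $12L\|\Sigma\|_F$ and at least $16\rho'$. Each $\theta_{i'}-\theta_i$ lies in the column space of $\Theta$. Lemma 1 and (6) now give (a) and (b).

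*Conclusion.* After the last round, $\omega_k\le2\omega_*$ and $\gamma_k\le L^C\gamma$. Apply (c) to $x=\mathbf 1_N/|N|-\mathbf 1_{N^*}/|N^*|$, for which $\|x\|^2\le1/|N^*|$. By (b),
$$\|\bar\theta_N-\bar\theta_{N^*}\|^2\le32\omega_*+L^C\gamma/|N^*|.$$
The claim follows because $\|\bar\theta_{N^*}-\theta_i\|^2\le\rho'$ and $|N^*|\le\ell$. ∎

### Analysis of the Probes

Consider one run of the procedure, with column means $w_i$ and any designated clean columns $i_1<\dots<i_s$. Put
$$g_t=\|w_{i_{t+1}}-w_{i_t}\|_0,\qquad f_t=i_{t+1}-i_t.$$
Call $t$ *$(\kappa,\beta,H)$-good* if $t+H-1\le s$ and, for all $1\le h<H$,
$$g_t+\dots+g_{t+h-1}\le\kappa h,\qquad f_t+\dots+f_{t+h-1}\le\beta h.$$

**Lemma 5.** *Let $t$ be $(\kappa_0,\beta_0,h_0)$-good, $i=i_t$ and $e\ge i_{t+h_0-1}$. Then the level-0 probe of $[i,e]$ exists, and its mean is within squared distance $L^{C_1}\rho$ of $w_i$. Here $C_1$ is an absolute constant, chosen so that also $L^{C_1}\ge32L$.*

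*Proof.* The case $h_0=1$ is immediate. Otherwise $\sqrt d/(2\kappa_0)\le h_0\le\sqrt d/\kappa_0$, so
$$\kappa_0\sqrt{\beta_0h}\le\rho\ \text{ for }h\le h_0,\qquad\sqrt{d\beta_0/h_0}\le\sqrt2\rho.\tag{7}$$
By Lemma 2, $\theta_i=w_i$ and $(\theta_{ji'}-\theta_{ji})^2\le32L$. Moreover, $\theta_{ji'}=\theta_{ji}$ whenever $w_{ji'}=w_{ji}$.

At stage $h$, let $S_h=\{i_t,\dots,i_{t+h-1}\}$. These columns lie in $[i,e]\cap[i,i+\ell)$, and each differs from column $i$ in at most $\kappa_0h$ rows. By Lemma 1, $S_h\subseteq N$.

*Few rows remain.* Call the centered sum of squares of a row over $N$ its energy. By the column tests, the total energy of the rows $J_h$ is at most $160L\ell(\kappa_0h+\sqrt{|J_h|})$. Every row in $J_{h/2}$ has energy above $\zeta$. With $x_h=\rho^{-1}\sqrt{|J_h|\beta_0/h}$, we obtain from (7)
$$|J_{h/2}|\le5(\kappa_0h+\sqrt{|J_h|})\sqrt{\beta_0h}\le5h\rho(1+x_h).$$
Since $\beta_0\le\rho$, this gives $x_{h/2}^2\le10(1+x_h)$. Starting from $x_{h_0}\le\sqrt2$, induction yields
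$$x_h\le11\ \text{ for }h\le h_0,\qquad|J_h|\le120h\rho\ \text{ for }h<h_0.\tag{8}$$

*Many clean columns are close on $D_h$.* Each row $j\in D_h$ has energy at most $5\zeta$. Let $a_j$ be the length of the initial constant run of $(w_{ji'})_{i'\in S_h}$. If $a_j=h$, then $\theta_{ji'}=\theta_{ji}$ throughout $S_h$. Otherwise, the squared distance from $\theta_{ji}$ to the row's average over $N$ is at most $5\zeta/a_j$, and so
$$\frac1h\sum_{i'\in S_h}(\theta_{ji'}-\theta_{ji})^2\le\frac{10\zeta}h+\frac{10\zeta}{a_j}\le\frac{20\zeta}{a_j}.$$
For $2^{k+1}\le h$, goodness implies that at most $\kappa_02^{k+1}$ rows have $a_j<2^{k+1}$. Grouping the rows dyadically gives $\sum_{j:a_j<h}1/a_j\le2\kappa_0\log_2h$.

On the rows $D_h$, the average of $\|\theta_{i'}-\theta_i\|^2$ over $S_h$ is therefore at most $40\zeta\kappa_0\log_2h$. By (7) this is at most $\rho'/2$. Markov's inequality gives $|N^*|\ge h/2$ in Lemma 4.

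*Conclusion.* The filter's output has precision $h/2$. Its squared bias on $D_h$ is at most $L^C(\rho'+2x_h\rho+2\beta_0)\le L^C\rho$. By (8), replacing it by a reading when $h<h_0$ adds noise of squared norm at most $4L|J_h|/h\le480L\rho$. The rows $J_1$ contribute at most $240L\rho$. Summing over the at most $L$ stages proves the lemma. ∎

**Lemma 6.** *If $t$ is $(\kappa,\beta,H)$-good, then some output $v$ of the run with these parameters satisfies*
$$\|v-w_{i_t}\|^2\le L^Ce^{C\sqrt{\log m}}\Big(\frac dH+\kappa+\beta+d^{1/4}\sqrt{\kappa\beta}\Big).$$

*Proof.* Put $\kappa_u=8^{-u}\kappa_0$ and $\beta_u=8^{-u}\beta_0$. Call an index $u$-good if it is $(\kappa_u,\beta_u,h_u)$-good. We prove the following by induction: if $t$ is $u$-good and $e\ge i_{t+h_u-1}$, then the level-$u$ probe of $[i_t,e]$ exists and its mean is within squared distance $\epsilon_u$ of $w_{i_t}$.

Lemma 5 gives the case $u=0$. Now let $t$ be $(u+1)$-good and $e\ge i_{t+h_{u+1}-1}$. Then $t$ is also $u$-good, so the anchor exists and satisfies the claim.

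*There are $B$ disjoint accurate probes.* The range $[t,t+h_{u+1}-h_u]$ contains at least $\frac34h_{u+1}$ indices. Apply Lemma 3 to $g_t,\dots,g_{t+h_{u+1}-2}$ with $a=\kappa_u$, and to the same stretch of $f$ with $a=\beta_u$. It shows that at most $h_{u+1}/4$ indices in the range fail to be $u$-good.

At least $h_{u+1}/2=Bh_u$ indices are thus $u$-good. Choose $B$ of them at mutual distances at least $h_u$. For the chosen indices $t'$, the intervals $[i_{t'},i_{t'+h_u-1}]$ are disjoint subintervals of $[i_t,e]$, and their probes satisfy the claim.

*These probes pass.* The vectors $w_{i_{t'}}$ and $w_{i_t}$ differ in at most $\kappa_{u+1}h_{u+1}$ rows. On the other rows, the mean of the probe is within distance $2\sqrt{\epsilon_u}$ of the anchor's mean. By Lemma 2, the squared distance after alignment is at most
$$4\epsilon_u+32L\kappa_{u+1}h_{u+1}/p_u\le4\epsilon_u+32LB\kappa_0\le5\epsilon_u.$$
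Every test has a diagonal covariance with $\|\Sigma\|_F\le4\sqrt d/p_u\le16\kappa_0$. Since $5\epsilon_u\ge320L\kappa_0$, Lemma 1 applies, and these probes pass.

*Any passing choice is accurate.* The algorithm therefore finds $B$ passing probes with disjoint intervals. Each has mean within $5\sqrt{\epsilon_u}$ of the anchor's mean. Their average has mean within $6\sqrt{\epsilon_u}=\sqrt{\epsilon_{u+1}}$ of $w_{i_t}$. This completes the induction.

*The last level.* We have $h_0\le H$ and $B^{\bar u}\ge2m>H$, so $0\le u^*<\bar u$. A $(\kappa,\beta,H)$-good index is therefore $u^*$-good. Also $h_{u^*}>H/(2B)$, which gives $p_{u^*}\ge H/(2B^2)$. The final reading has squared error at most $2\epsilon_{u^*}+8B^2Ld/H$.

Finally, $d^{1/4}(\beta_0\sqrt d/H)^{1/2}\le\beta_0+d/H$, so
$$\rho\le2\cdot8^{\bar u}\big(d/H+\kappa+\beta+d^{1/4}\sqrt{\kappa\beta}\big).$$
Each of $B$, $8^{\bar u}$ and $36^{\bar u}$ is at most $e^{C\sqrt{\log m}}$, and the lemma follows. ∎

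### Analysis of the Selection Step

**Lemma 7.** *For every interval $I$ and every candidate $M$, the solution of (2) satisfies*
$$\|(\hat W-W)_I\|_F^2\le3\|(M-W)_I\|_F^2+6\lambda.$$

*Proof.* Fix $I$, $M$ and a labeling of $I$ with $k$ switches. Let $\Delta$ be the difference on $I$ between the labeled matrix and $M$. Except with probability $e^{-(k+1)\lambda/8}$,
$$2\langle Z_I,\Delta\rangle\le\tfrac14\|\Delta\|_F^2+(k+1)\lambda.$$
For each $k$ there are at most $(mQ)^{2(k+1)}$ such choices. So the inequality holds for all of them and all $k$, except with probability $e^{-L}$.

Suppose the solution has $k$ switches inside $I$. Replacing it by $M$ on $I$ removes these switches and adds at most two. By optimality,
$$\begin{aligned}\|(\hat W-W)_I\|_F^2&\le\|(M-W)_I\|_F^2+2\langle Z_I,\Delta\rangle+(2-k)\lambda\\&\le\|(M-W)_I\|_F^2+\tfrac14\|\Delta\|_F^2+3\lambda.\end{aligned}$$
Now use $\|\Delta\|_F^2\le2\|(\hat W-W)_I\|_F^2+2\|(M-W)_I\|_F^2$ and rearrange. ∎

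### Proof of Theorem 1

Let $r_I$ be the number of jumps of $W$ inside a dyadic interval $I$. At most $r_I\log_2m$ Haar coefficients of $W$ inside $I$ are nonzero. As in Lemma 2, soft thresholding recovers each zero coefficient exactly and each other coefficient with squared error at most $8L$. Orthogonality, Lemma 7 and $\lambda\le CL$ give
$$\|(\hat W-W)_I\|_F^2\le3|I|\min_{v\in\mathcal V}\|v-\bar w_I\|^2+CL^2(r_I+1).\tag{9}$$
Take $I=\mathbb N_m$ and let $v$ be the average column. Then $m\|v-\bar w_I\|^2\le2Ld$ and $r_I\le r+2cd$. This proves (4), and uses only the two reserved copies.

For (3), partition $S$ into its maximal dyadic intervals, and let $\mathcal T_b$ be the set of those of length $b$. Unless $S=\mathbb N_m$, the sibling of each such interval contains an outlier. Hence $|\mathcal T_b|\le c+1$.

Fix $b$ with $\mathcal T_b\ne\emptyset$, and consider the columns $\sqrt b\,\bar w_I$. Designate as clean the $s$ blocks contained in $S$. At most $c$ blocks are not clean. If two consecutive clean blocks have different averages in row $j$, then row $j$ of $P^\star$ jumps within their span. Each jump lies in at most two such spans. Therefore
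$$\sum_tg_t\le2r,\qquad\sum_t(f_t-1)\le c.$$

Put $H=\lceil s/2\rceil$. For $t\le H$ define
$$\kappa(t)=\max_{1\le h<H}\frac1h\sum_{k=t}^{t+h-1}g_k,\qquad\beta(t)=1+\max_{1\le h<H}\frac1h\sum_{k=t}^{t+h-1}(f_k-1),$$
with empty maxima equal to zero. For $t>H$, use the same definitions with time reversed. Every $t$ is then $(\kappa(t),\beta(t),H)$-good in one of the two directions. Rounding $\kappa(t)$ and $\beta(t)$ up to the grid, and $H$ down, preserves goodness and changes each by a factor of at most two.

By Lemma 3, in each direction the $k$-th largest $\kappa(t)$ is at most $2r/k$, and the $k$-th largest $\beta(t)-1$ is at most $c/k$. Identifying blocks with their indices, we get
$$\sum_{t\in\mathcal T_b}\kappa(t)\le CLr,\qquad\sum_{t\in\mathcal T_b}\beta(t)\le CL(c+1),\qquad\sum_{t\in\mathcal T_b}\frac dH\le2d.$$
By Cauchy–Schwarz,
$$\sum_{t\in\mathcal T_b}d^{1/4}\sqrt{\kappa(t)\beta(t)}\le CLd^{1/4}\sqrt{r(c+1)}\le CL\Psi.$$
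Lemma 6, with the factor $CL^2$ lost in making copies, now gives
$$\sum_{I\in\mathcal T_b}b\min_{v\in\mathcal V}\|v-\bar w_I\|^2\le L^Ce^{C\sqrt{\log m}}\,\Psi.$$

Sum (9) over the partition of $S$. There are at most $L$ lengths and $L(c+1)$ intervals, and $\sum_Ir_I\le r$. Returning to the original scale proves (3). The prediction bounds follow from $X_iX_i^T\preceq\phi_+I$. ∎

### Proof of Theorem 2

Take $\sigma=1$. The vectors $X_iy_i\sim N(w_i^\star,I)$ are sufficient. Let $W^\star=\sum_{k\le q}\varepsilon_kE_k$, with orthonormal matrices $E_k$ and independent uniform signs $\varepsilon_k$. Each wrong sign of $\langle\hat W,E_k\rangle$ costs at least 1.

Given the data, the signs are independent. So the number of wrong signs stochastically dominates that of the Bayes rule, which is $\mathrm{Binomial}(q,\Phi(-1))$ with $\Phi(-1)>0.158$. This number is at least $q/20$ with probability at least $0.15$. For $q\le20$ one error suffices, and for $q>20$ Chebyshev's inequality applies. We make three choices of the $E_k$.

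1. Fix $r$ jump locations, and use the normalized indicators of the resulting $d+r$ row segments. All tasks are clean, and the error is at least $(d+r)/20$.
2. Use the $cd$ entries of the first $c$ columns, with $P^\star=0$. The error on all tasks is at least $cd/20$.
3. Use the first $c$ entries of the first row. There are two valid splits: $P^\star$ equals $+1$ on these entries, or $-1$ on these entries, and is zero elsewhere. Their clean sets cover all tasks. So, for one of the two, the clean error is at least $c/40$ with probability at least $0.075$.

In each case the probability bound holds for some fixed choice of signs. Cases 1 and 3 give the first claim, and cases 1 and 2 give the second. ∎

### Proof of Theorem 3

Take $\sigma=1$, suppose that such an estimator exists, and set
$$N=\Big\lfloor\frac r{2\sqrt d}\Big\rfloor,\quad\ell=\Big\lfloor\frac cN\Big\rfloor,\quad k=\Big\lfloor\frac{\sqrt d}{\log d}\Big\rfloor,\quad s=\Big\lfloor\frac{\sqrt\ell}{\log d}\Big\rfloor,\quad\mu=\frac1{\sqrt{200\log d}}.$$
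The hypothesis gives $\sqrt d\,rc\ge(d+c)^2\ge4dc$, so $r\ge4\sqrt d$. It also gives $d^{2\varepsilon}\le c\sqrt d/r\le d$. Consequently
$$d^{2\varepsilon}\le\ell\le4d,\qquad d^{1/4}\sqrt{rc}\le3N\sqrt{d\ell}.$$
We construct a test that contradicts Assumption 2 for $(d,\ell,k,s)$.

*Gaussianization.* Let $\varphi$ be the standard normal density. Let $\varphi_1$ be the $N(\sqrt2\mu,1)$ density conditioned on $x\le4\sqrt{\log d}$. The conditioning removes mass at most $d^{-7}$. On the remaining set the likelihood ratio to $\varphi$ is at most $e^{0.4}$, so $\varphi_1\le2\varphi$. Thus $\varphi_0=2\varphi-\varphi_1$ is a density, and both $\varphi_0$ and $\varphi_1$ can be sampled by rejection.

Replace each input bit $a$ by a draw from $\varphi_a$, and call the resulting matrix $G$. Fair bits become exactly $N(0,1)$. With an independent standard Gaussian matrix $\Xi$, put $G^\pm=(G\pm\Xi)/\sqrt2$.

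Under the null hypothesis, $G^+$ and $G^-$ are independent standard Gaussian matrices. Under the alternative, up to total variation $o(1)$, they are independent unit-variance Gaussian matrices given the planted submatrix. Their mean is $\mu$ on that submatrix and zero elsewhere.

*Embedding.* Divide the first $N\ell$ tasks into $N$ windows of length $\ell$. Put $G^+$ in a uniformly random window. Fill the other windows with independently generated planted Gaussian matrices, and the remaining columns with pure noise. Convert each column $x_i$ into responses
$$y_i=X_i^Tx_i+(I-X_i^TX_i)\xi_i,\qquad\xi_i\sim N(0,I_n).$$
Run the estimator on these data.

Under the alternative, the data satisfy Assumption 1 given the planted submatrices. To see this, let $P^\star$ equal $\mu$ on a window's planted rows throughout that window, and zero elsewhere. It has at most $2kN\le r$ jumps. The outliers are the unplanted columns of the windows, and there are at most $N\ell\le c$ of them. The planted columns are clean.

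*The test.* Declare that a submatrix is planted if $\langle\hat w_i,g_i^-\rangle>\|\hat w_i\|\log d$ for some $i$ in the chosen window. Here $g_i^-$ is the corresponding column of $G^-$. Under the null hypothesis, this has probability at most $\ell e^{-\log^2d/2}=o(1)$.

Under the alternative, the $N$ windows are independent and identically distributed. The chosen position is therefore independent of the estimator's errors. By Markov's inequality, with probability $1-o(1)$ the clean error in the chosen window is at most
$$\frac{\log d}N\cdot\frac{d^{1/4}\sqrt{rc}}{\log^5d}\le\frac{3\sqrt{d\ell}}{\log^4d}=o(\mu^2ks).$$
Some planted column then has $\|\hat w_i-w_i^\star\|\le\|w_i^\star\|/2$. For this column,
$$\frac{\langle\hat w_i,w_i^\star\rangle}{\|\hat w_i\|}\ge\frac{\mu\sqrt k}3\ge2\log d$$
for large $d$. The noise in $G^-$ is independent of $\hat W$, so the test detects the planted submatrix with probability $1-o(1)$. This contradicts Assumption 2. ∎
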